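\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}

\title{On the Instability of Gradient Learning in Two-Sided Auction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric gradient learning converges to the Bayes--Nash equilibrium of the first-price auction, although the underlying variational inequality is not monotone and has no Minty solution. We show that two-sided markets behave differently. We analyze the $k$-double auction with $0<k<1$, independent private values, and at least two traders on each side. Its gradient flow is a system of two partial differential equations. At every regular strategy profile this system is elliptic on some interval of prices, whatever the market size, the priors, and the learning rates. As a result, arbitrarily small smooth perturbations of a differentiable equilibrium admit no continuous learning path, even for a short time. On fine price grids, projected gradient ascent turns these perturbations into mass points or gaps whose size does not vanish with the tick. Finally, on every sufficiently fine grid, each symmetric equilibrium with trade is linearly unstable unless a fixed fraction of all prices lies in its trading range and is skipped by one side of the market.
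\end{abstract}

\section{Introduction}

Auction theory predicts the behavior of privately informed traders by the Bayes--Nash equilibrium (BNE). For markets with strategic buyers and strategic sellers, the standard model is the $k$-double auction \citep{CS83,W85}. It collects bids and asks and clears them at a single price, as the opening and closing auctions of stock exchanges do. Its equilibria approach price-taking behavior as the market grows \citep{RSW94,CS06}, which makes it a strategic foundation for competitive equilibrium. These equilibria are usually computed as smooth, increasing solutions of a pair of differential equations. The theory does not say how traders would find them.

\subsection{Equilibrium learning}

One answer is that traders adjust their strategies in the direction of higher payoff. Gradient methods of this kind have found equilibria in many auction models \citep{BFHKS21,BKOP23}. \citet{BLOPW23} looked for the reason in function space. They computed the Gateaux derivative of the ex-ante utility and showed that, in the first-price auction, it satisfies neither monotonicity nor the Minty condition. Learning converged in their experiments nonetheless, and they asked whether it can fail in other auction games. \citet{BHH26} have since proved global convergence of the symmetric gradient flow for the first-price auction and a class of related one-sided games.

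\subsection{Learning in two-sided markets}

Our starting point is that the derivative found by \citet{BLOPW23} contains the slope of the bid function. The gradient flow is therefore a partial differential equation, and one can ask for its type. In a one-sided auction it is a transport equation, which carries errors from low bids to high bids and out of the market.

In a double auction, competition among buyers carries errors upward and competition among sellers carries them downward. There is also a third force. Buyers gain from bidding just above prices at which asks are frequent, and sellers gain from asking just below prices at which bids are frequent. This coordination reinforces ripples in the two distributions of quotes. One might expect competition to prevail once there are enough traders. We prove that there is always an interval of prices on which it does not.

\subsection{Contributions}

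Our results hold for all numbers $m,n\ge2$ of buyers and sellers, all $k\in(0,1)$, all priors with positive continuous densities on $[0,1]$, and all learning rates of the two sides.

First, we show that the gradient flow is elliptic on an interval of prices (Lemma~\ref{la:elliptic}). At a differentiable equilibrium, perturbations therefore grow at arbitrarily high rates, and no equivalent inner product restores monotonicity or the Minty condition, even locally (Proposition~\ref{pr:linear}).

Second, we treat the nonlinear dynamics. On the elliptic interval, the initial value of a continuous learning path is determined by its restriction to any subinterval (Theorem~\ref{th:rigid}). Hence no such path starts from an equilibrium that has been perturbed by a small smooth bump. Projected gradient ascent on a price grid responds to such a bump by creating mass points or gaps of non-vanishing size (Theorem~\ref{th:gaps}).

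Third, we consider the long run on a fixed grid with $N$ ticks. There is a constant $\rho>0$ such that, for large $N$, every symmetric equilibrium with trade that skips fewer than $\rho N$ ticks of its trading range has an eigenvalue with real part at least $\rho$. Under a standard non-degeneracy condition, gradient ascent with arbitrarily small noise converges to such an equilibrium with probability zero (Theorem~\ref{th:grid}).

\section{Related Literature}

The \emph{equilibrium theory} of the $k$-double auction is well developed. \citet{RSW94} derive the first-order conditions and bound the misreporting in large markets, and \citet{JS05} prove that equilibria with trade exist. For $k=1$ the sellers have a dominant strategy \citep{SW89}. With one buyer and one seller there are also equilibria in step functions \citep{LLR89}. With several traders on each side, outbidding rules out such pooling.

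Most results on \emph{learning in auctions} concern one-sided markets. Besides \citet{BHH26}, \citet{BDBAPS26} bound the time averages of gradient learners in discretized first-price auctions by linear programs. \citet{H26} gives a small discrete first-price auction in which fictitious play cycles. \citet{KSS24} observed that a bidder's utility is concave in the distribution of her bids, and they proposed gradient ascent on this distribution. We use their coordinates and their algorithm. For double auctions, \citet{D99} and \citet{SS07} study genetic and regret-driven adjustment. The closest work is by \citet{BKOP23}, who report convergence of gradient methods with one buyer and one seller and prove local convergence within linear strategies for uniform priors. We know of no earlier stability analysis of gradient learning in Bayesian double auctions with several traders on each side.

Our tools come from the theory of \emph{ill-posed problems} and from \emph{spectral theory}. That complex characteristics make a Cauchy problem ill-posed is classical \citep{L57,M61,M05}. The new points here are that such characteristics are unavoidable in a two-sided market, and that monotonicity of strategies lets us treat solutions that are merely continuous. On a grid, the Jacobian is not normal, so an unstable local symbol need not yield an unstable eigenvalue \citep{TE05}. We close this gap by combining trace asymptotics in the manner of \citet{KMS53} with an explicit factorization of the symbol.

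\section{Preliminaries}

This section describes the market and derives its gradient flow. As in \citet{BLOPW23}, traders on the same side use the same strategy.

\subsection{The $k$-double auction}

There are $m\ge2$ buyers who each want one unit and $n\ge2$ sellers who each own one. All are risk-neutral. Values and costs are independent. Their distribution functions $F$ and $G$ have positive continuous densities on $[0,1]$.

Each trader submits a quote in $[0,1]$. The quotes are ranked as $q_1\ge\dots\ge q_{m+n}$. Bids are placed ahead of equal asks, and equal quotes of the same side are ordered by a uniform lottery. Buyers in the first $n$ places buy, and sellers outside these places sell. The price is $kq_n+(1-k)q_{n+1}$, where $0<k<1$. The reflection $p\mapsto1-p$ exchanges the two sides and replaces $k$ by $1-k$, so we often give an argument only for buyers.

\subsection{Symmetric strategies and gradient flows}

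We describe nondecreasing strategies by the \emph{profile} $z=(x,y)$, where $x(p)$ is the probability of a bid of at least $p$ and $y(p)$ is the probability of an ask of at most $p$. Let $v(x)=F^{-1}(1-x)$ and $c(y)=G^{-1}(y)$. The traders who quote $p$ have the margins
\[
a=v(x(p))-p,\qquad b=p-c(y(p)).
\]
With independent binomial variables, define the polynomials
\begin{align*}
\Psi(x,y)&=\PP\big(\Bin(m-1,x)<\Bin(n,y)\big), & \pi_B(x,y)&=\PP\big(\Bin(m-1,x)+1=\Bin(n,y)\big),\\
\Theta(x,y)&=\PP\big(\Bin(n-1,y)<\Bin(m,x)\big), & \pi_S(x,y)&=\PP\big(\Bin(n-1,y)+1=\Bin(m,x)\big).
\end{align*}
In the absence of ties, a bid $p$ trades with probability $\Psi(z(p))$, and it trades and affects the price with probability $\pi_B(z(p))$. For an ask, the corresponding probabilities are $\Theta$ and $\pi_S$.

\begin{lemma}\label{la:gateaux}
Against a continuous profile $z$, each trader's ex-ante utility is concave in her own function $x$ or $y$. Its Gateaux derivative at $z$ along $\varphi$ is
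\[
\int\varphi\,\big(a\diff\Psi(z)-k\pi_B\diff p\big)\ \text{ for a buyer},\qquad
\int\varphi\,\big(-b\diff\Theta(z)-(1-k)\pi_S\diff p\big)\ \text{ for a seller}.
\]
\end{lemma}

\begin{proof}
Let $o_1\ge o_2\ge\dots$ be the quotes of the other traders. Almost surely, a bid $p$ trades exactly if $p>o_n$, and the price is then
\begin{equation}\label{eq:price}
k\min\{p,o_{n-1}\}+(1-k)o_n .
\end{equation}
We have $\PP(o_n<s)=\Psi(z(s))$ and $\PP(o_n<s<o_{n-1})=\pi_B(z(s))$. Hence the value $v$ earns
\begin{equation}\label{eq:interim}
u_B(v,p)=\int_0^p(v-s)\diff\Psi(z(s))-k\int_0^p\pi_B(z(s))\diff s .
\end{equation}
By Fubini's theorem, a buyer who uses $\tilde x$ earns
\[
\int_0^1\int_0^{\tilde x(p)}(v(q)-p)\diff q\diff\Psi(z(p))-k\int_0^1\tilde x(p)\,\pi_B(z(p))\diff p .
\]
This is concave in $\tilde x$, since $v$ decreases and $\Psi(z(p))$ is nondecreasing. Differentiation at $\tilde x=x$ gives the formula.
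\end{proof}

With learning rates $r_B,r_S>0$, the gradient flow is therefore
\begin{equation}\label{eq:flow}
\partial_tz=A(z,p)\,\partial_pz+E(z),\qquad
A=\begin{pmatrix}r_Ba\Psi_x&r_Ba\Psi_y\\-r_Sb\Theta_x&-r_Sb\Theta_y\end{pmatrix},\qquad
E=-\begin{pmatrix}r_Bk\pi_B\\r_S(1-k)\pi_S\end{pmatrix}.
\end{equation}
Both $A$ and $E$ are continuously differentiable. We use a weak notion of solution, which requires no derivatives of the strategies.

\begin{problem}[Learning path]
Given an open interval $I$ and an initial profile $z(0,\cdot)$, find $\tau>0$ and a continuous $z:[0,\tau]\times I\to[0,1]^2$, with $x$ nonincreasing and $y$ nondecreasing in $p$, such that
\begin{equation}\label{eq:weak}
\int\varphi\,\big(z(t,\cdot)-z(0,\cdot)\big)\diff p=\int_0^t\Big[\int\varphi A(z,p)\diff_pz+\int\varphi E(z)\diff p\Big]\diff s
\end{equation}
for all $t\le\tau$ and $\varphi\in C_c^1(I)$. We call such a $z$ a \emph{learning path on $I$}.
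\end{problem}

One can instead take the $L^2$ gradient with respect to the bid functions, so that each type moves its quote along the derivative of its interim utility. In the coordinates $z$, this is \eqref{eq:flow} with $r_B$ and $r_S$ replaced by $r_B|\partial_px|$ and $r_S\partial_py$. We call it the \emph{bid-function flow}.

A continuous profile is \emph{regular} if there are prices $0<p_-<p_+<1$ such that $y(p_-)=x(p_+)=0$ and, on $(p_-,p_+)$, the profile is $C^1$ with $x'<0<y'$ and $a,b>0$. At a regular equilibrium, the right-hand side of \eqref{eq:flow} vanishes on $(p_-,p_+)$. These are the first-order conditions of \citet{RSW94}.

\section{Double auction with continuous prices}

The type of the system \eqref{eq:flow} is determined by the three quantities
\[
\alpha=-r_Ba\Psi_x,\qquad\gamma=-r_Sb\Theta_y,\qquad\kappa=r_Br_S\,ab\,\Psi_y\Theta_x .
\]
Here $\alpha$ and $\gamma$ measure competition within each side, and $\kappa$ measures coordination between the sides. We call a price \emph{elliptic} if the eigenvalues of $A$ are not real there. This means
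\begin{equation}\label{eq:disc}
(\alpha-\gamma)^2<4(\kappa-\alpha\gamma).
\end{equation}

\subsection{Ellipticity}

\begin{lemma}\label{la:elliptic}
Every regular profile has an open interval of elliptic prices in $(p_-,p_+)$. At a regular equilibrium, the same is true for the bid-function flow.
\end{lemma}

\begin{proof}
We first show that $\kappa>\alpha\gamma$ on $(p_-,p_+)$. Put $X(t)=1-x+xt$ and $Y(t)=y+(1-y)t$, and write $X^{m-2}Y^{n-2}=\sum_ic_it^i$. For polynomials $U,V$ of degree at most one, let $[U,V]$ be the coefficient of $t^{n-1}$ in $X^{m-2}Y^{n-2}UV$. A tie between two traders matters exactly if $n-1$ of the remaining quotes lie above it. Accordingly, differentiating the binomial probabilities gives
\[
-\Psi_x=(m-1)[Y,Y],\quad\Psi_y=n[X,Y],\quad\Theta_x=m[X,Y],\quad-\Theta_y=(n-1)[X,X].
\]
Keeping one term of each coefficient yields
\begin{equation}\label{eq:lower}
\begin{gathered}
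{[Y,Y]}\ge y(1-x)^{m-2}(1-y)^{n-1},\qquad [X,X]\ge x(1-x)^{m-1}(1-y)^{n-2},\\
{[X,Y]}\ge(1-x)^{m-1}(1-y)^{n-1}.
\end{gathered}
\end{equation}
In the basis $1,t$, the bilinear form $[\cdot,\cdot]$ has determinant $c_{n-1}c_{n-3}-c_{n-2}^2$. This is at most zero by Newton's inequalities, because $X^{m-2}Y^{n-2}$ has only real roots. Hence $[X,X][Y,Y]\le[X,Y]^2$. Since $[X,Y]>0$, $ab>0$, and $mn>(m-1)(n-1)$, we obtain $\kappa>\alpha\gamma$.

It remains to find a price with $\alpha=\gamma$. Then \eqref{eq:disc} holds at this price and, by continuity, near it. At $p_-$ we have $y=0$ and $b=p_->0$. We also have $0<x<1$ there, because $v(x)\ge p_->0$. Since $\Psi(x,0)=0$ for all $x$, \eqref{eq:lower} gives $\alpha=0<\gamma$ at $p_-$. By reflection, $\gamma=0<\alpha$ at $p_+$, and the intermediate value theorem applies.

For the bid-function flow, the three quantities become $\alpha|x'|$, $\gamma y'$, and $\kappa|x'|y'$, so the first step is unchanged. At an equilibrium,
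\[
\alpha|x'|\le r_Ba\,\frac{\mathrm d}{\mathrm dp}\Psi(z)=r_Bk\pi_B\le r_Bny .
\]
The ratio $y'/y$ is unbounded near $p_-$, because $\log y\to-\infty$. Thus $\alpha|x'|<\gamma y'$ somewhere near $p_-$. The opposite inequality holds somewhere near $p_+$, and we conclude as before.
\end{proof}

The argument of \citet{L57} and \citet{M61} now applies to the linearized dynamics.

\begin{proposition}\label{pr:linear}
Let $\mathcal L$ be the linearization of either flow at a regular equilibrium, acting on smooth functions with compact support in $(p_-,p_+)$. For every inner product equivalent to that of $L^2$, the quotient $\langle\mathcal L\varphi,\varphi\rangle/\langle\varphi,\varphi\rangle$ is unbounded from above. No extension of $\mathcal L$ generates a strongly continuous semigroup on $L^2$.
\end{proposition}

\begin{proof}
We have $\mathcal L\varphi=A(p)\varphi'+A_1(p)\varphi$ with continuous matrices $A$ and $A_1$. At an elliptic price $p_0$, let $A(p_0)e=\mu e$ with $e\neq0$ and $\Im\mu<0$. For a fixed bump function $\chi$, put
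\[
\varphi(p)=\chi\big(\sqrt\omega\,(p-p_0)\big)\exp(i\omega p)\,e,\qquad\lambda=i\omega\mu .
\]
As $\omega\to\infty$, we get $\Re\lambda=\omega|\Im\mu|$ and $\|\mathcal L\varphi-\lambda\varphi\|=o(\omega)\|\varphi\|$. The real or the imaginary part of $\varphi$ gives the first claim. A generator would satisfy the Hille--Yosida bound $\|\mathcal L\varphi-\lambda\varphi\|\ge C^{-1}(\Re\lambda-C)\|\varphi\|$ for some $C$, which gives the second claim.
\end{proof}

Local monotonicity and the local Minty condition both imply $\langle\mathcal L\varphi,\varphi\rangle\le0$, so both fail. In the first-price auction their failure does no harm. Here it does, as we show next.

\subsection{Non-existence of learning paths}

We use the following consequence of the representation theorem of \citet{BN55} and \citet{B57}. Let $w\in W^{1,2}$ be a continuous complex function on a disc in the $\zeta$-plane, and suppose that
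\begin{equation}\label{eq:beltrami}
|\partial_{\bar\zeta}w|\le\tfrac12|\partial_\zeta w|+V|w|\quad\text{a.e., with }V\in L^4 .
\end{equation}
Then either $w$ vanishes identically or its zeros are isolated.

\begin{theorem}\label{th:rigid}
Let $z^1$ and $z^2$ be learning paths on $I$ with locally Lipschitz initial values. Suppose that all prices in $I$ are elliptic for both initial values. If the initial values agree on an open subinterval $I_0$, then they agree on $I$.
\end{theorem}

\begin{proof}
It suffices to prove agreement on every open interval $I'$ that meets $I_0$ and has compact closure in $I$. We may assume $I_0\subset I'$. Extend both paths to $t<0$ by their initial values. Choose $\tau$ so small that both are elliptic on the closure of $\mathcal O=(-\tau,\tau)\times I'$. On $\mathcal O$, each path $z$ satisfies
\begin{equation}\label{eq:inhom}
\partial_tz=\tilde A\,\partial_pz+f,\qquad\tilde A(t,p)=A(z(t,p),p),
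\end{equation}
in the sense of \eqref{eq:weak}, with a bounded function $f$.

For a constant elliptic matrix $A_0$, take a left eigenvector $\ell$ with eigenvalue $\mu$ and put $\zeta=p+\mu t$. Then $u\mapsto\ell u$ is a real isomorphism from $\mathbb R^2$ to $\mathbb C$, and
\begin{equation}\label{eq:CR}
\ell\,(\partial_tu-A_0\partial_pu)=(\bar\mu-\mu)\,\partial_{\bar\zeta}(\ell u).
\end{equation}

\emph{Step 1: each path is locally H\"older continuous with exponent $3/4$.}
Let $S_r(P)$ be the square with center $P$ and half-side $r$. By \eqref{eq:CR}, Weyl's lemma, and the Cauchy estimates, a weak solution of $\partial_tu=A_0\partial_pu$ on $S_1(0)$ with $|u|\le1$ is smooth in the interior. For $\theta\le1/2$, its oscillation on $S_\theta(0)$ is at most $C_0\theta$. The constant $C_0$ is uniform over the values $A_0$ of $\tilde A$. Fix $\theta$ with $C_0\theta<\theta^{3/4}$, and let
\[
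\Omega(P,r)=\max\big\{\osc_{S_r(P)}z,\ r^{3/4}\big\}.
\]
We claim that $\Omega(P,\theta r)\le\theta^{3/4}\Omega(P,r)$ for all small $r$, uniformly for $P$ in a compact subset of $\mathcal O$. Iterating this inequality gives the H\"older bound.

Suppose that the claim fails along points $P_i$ and radii $r_i\to0$. The functions
\[
u_i=\big(z(P_i+r_i\,\cdot)-z(P_i)\big)/\Omega(P_i,r_i)
\]
then have oscillation greater than $\theta^{3/4}$ on $S_\theta(0)$. They are bounded by one on $S_1(0)$, and their components are monotone in $p$. They satisfy $\partial_tu_i=A_i\partial_pu_i+O(r_i^{1/4})$, where along a subsequence $A_i$ converges uniformly to a constant $A_0$. Their variation in $p$ is uniformly bounded, so they are uniformly Lipschitz in $t$ with values in $L^1$. By the theorems of Helly and Arzel\`a--Ascoli, a subsequence converges in $L^1$, uniformly in $t$, to a weak solution $u$ of $\partial_tu=A_0\partial_pu$. Since $u$ is continuous and the $u_i$ are monotone in $p$, the convergence is uniform on $S_\theta(0)$. This contradicts $C_0\theta<\theta^{3/4}$.

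\emph{Step 2: each path lies in $W^{1,4}_{\mathrm{loc}}(\mathcal O)$.}
By Step 1, $\tilde A$ is locally H\"older continuous with exponent $3/4$. By Step 1 and monotonicity, the measure $|\partial_pz|$ gives mass $O(\eps^{7/4})$ to squares of side $\eps$. Mollifying \eqref{eq:inhom} at scale $\eps$ therefore gives
\[
\partial_tz_\eps-\tilde A\,\partial_pz_\eps=f_\eps+O\big(\eps^{-2}\eps^{3/4}\eps^{7/4}\big)=O(1)
\]
locally uniformly. Let $\chi$ be a cutoff function with small support, and let $A_0$ be a value of $\tilde A$ on this support. By \eqref{eq:CR} and the Calder\'on--Zygmund inequality,
\[
\|\nabla(\chi z_\eps)\|_4\le C\|(\partial_t-A_0\partial_p)(\chi z_\eps)\|_4\le C'+\tfrac12\|\nabla(\chi z_\eps)\|_4 ,
\]
with $C'$ independent of $\eps$. Letting $\eps\to0$ proves the claim.

\emph{Step 3: unique continuation.}
Consider $u=z^1-z^2$ on the connected open set
\[
\mathcal O'=\big((0,\tau)\times I'\big)\cup\big((-\tau,\tau)\times I_0\big).
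\]
On this set, $u$ vanishes for $t<0$. For $t>0$, subtracting the two equations gives
\[
|\partial_tu-A(z^1,p)\,\partial_pu|\le C\big(1+|\partial_pz^2|\big)|u| .
\]
Near any point of $\mathcal O'$, freeze $A(z^1,p)$ at its value $A_0$ at that point. By \eqref{eq:CR} and Step 2, the function $w=\ell u$ satisfies \eqref{eq:beltrami} on a small disc around the point. Hence the interior of the zero set of $u$ is closed in $\mathcal O'$. It is also nonempty, so $u=0$ on $\mathcal O'$. Letting $t\downarrow0$ completes the proof.
\end{proof}

\begin{corollary}\label{co:none}
Let $z^0$ be a regular profile, let $I\subset(p_-,p_+)$ be an open interval of elliptic prices, and let $0\ne\varphi\in C_c^\infty(I;\mathbb R^2)$. Among the profiles $z^0+s\varphi$ with $|s|$ small, at most one is the initial value of a learning path on $I$. If $z^0$ is an equilibrium, then no learning path on $I$ starts from $z^0+s\varphi$ for any small $s\ne0$.
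\end{corollary}

\begin{proof}
For small $|s|$, these profiles are regular and elliptic on $I$. Any two of them agree near the ends of $I$ but not on all of $I$, so Theorem~\ref{th:rigid} applies. An equilibrium is the initial value of a constant path.
\end{proof}

\begin{remark}
The assumption $0<k<1$ is needed for ellipticity at an equilibrium. For $k=1$, truthful sellers have $b=0$, and $A$ has the real eigenvalues $-\alpha$ and $0$. The case $k=0$ is symmetric.
\end{remark}

\section{Double auction with a price grid}

Exchanges and numerical solvers use finitely many prices, and learning is then always well defined. Let $\Delta=1/N$ and $p_j=j\Delta$. Bids lie in $\{p_0,\dots,p_{N-1}\}$ and asks lie in $\{p_1,\dots,p_N\}$. Types remain continuous. The profiles $z_j=(x_j,y_j)=z(p_j)$ form the polytope
\[
Z=\{1\ge x_1\ge\dots\ge x_{N-1}\ge0,\quad0\le y_1\le\dots\le y_{N-1}\le1\}.
\]
We put $z_j=(1,0)$ for $j\le0$ and $z_j=(0,1)$ for $j\ge N$. An index $j$ on $a,b,\alpha,\gamma,\kappa$ denotes evaluation at $(z_j,p_j)$. Conditioning on the trader's lottery number shows that the bid $p_j$ and the ask $p_j$ trade with the probabilities
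\begin{equation}\label{eq:Q}
Q_j=\int_0^1\Psi\big((1-\theta)x_{j+1}+\theta x_j,\ y_j\big)\diff\theta,\qquad
Q_j^S=\int_0^1\Theta\big(x_j,\ (1-\theta)y_{j-1}+\theta y_j\big)\diff\theta .
\end{equation}

\begin{lemma}\label{la:gridgrad}
We have
\[
u_B(v,p_j)-u_B(v,p_{j-1})=(v-p_j)(Q_j-Q_{j-1})+\Delta R_j .
\]
Here $R_j$ is a polynomial in $z_{j-2},\dots,z_{j+1}$ whose coefficients do not depend on $j$ or $N$. It equals $-k\pi_B(z_j)$ if these four points coincide, and
\[
R_j\le Q_j-Q_{j-1}-k(1-x_{j-1})^{m-1}y_{j-1}(1-y_{j-1})^{n-1}.
\]
\end{lemma}

\begin{proof}
Fix the other quotes and the lottery numbers, and raise the bid from $p_{j-1}$ to $p_j$. A new trade occurs with probability $Q_j-Q_{j-1}$. By \eqref{eq:price}, its price lies in $[p_{j-1},p_j]$. An existing trade becomes more expensive by $k\Delta$ if $o_{n-1}\ge p_j$, and its price is unchanged otherwise. These events and price differences depend only on the lottery and on the position of each other quote relative to $p_{j-1}$ and $p_j$. This gives the polynomial $R_j$ and its value when the two ticks carry no mass. For the bound, note that the price of an existing trade rises if all rivals bid below $p_{j-1}$, the first seller asks at most $p_{j-1}$, and all other sellers ask at least $p_j$.
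\end{proof}

As in Lemma~\ref{la:gateaux}, each trader's ex-ante utility is concave in her own variables. Its partial derivatives are
\[
g_j^B=a_j(Q_j-Q_{j-1})+\Delta R_j,\qquad g_j^S=b_j(Q^S_j-Q^S_{j+1})+\Delta R^S_j ,
\]
where $R_j^S$ is obtained by reflection. Let $\Gamma=(r_Bg^B,r_Sg^S)$. Since $Q_j$ and $Q_j^S$ are monotone in $j$, there is always a nondecreasing best response. The symmetric BNE in $Z$, which we simply call equilibria, are thus the solutions of a variational inequality.

\begin{problem}[Symmetric VI on the grid]
Find $z^*\in Z$ such that $\langle\Gamma(z^*),z-z^*\rangle\le0$ for all $z\in Z$.
\end{problem}

With the Euclidean projection $\Pi$ onto $Z$, projected gradient ascent reads
\begin{equation}\label{eq:GA}
z^{t+1}=\Pi\big(z^t+\eta_t(\Gamma(z^t)+\xi^t)\big),\qquad0<\eta_t\le1,\qquad\sum\nolimits_t\eta_t=\infty ,
\end{equation}
where $\xi^t$ is a perturbation. The iterate $z^t$ corresponds to the time $\Delta\sum_{s<t}\eta_s$ of the flow \eqref{eq:flow}. We say that a side \emph{uses} a tick if it quotes this tick with positive probability.

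\subsection{Pooling and gaps}

The next theorem describes how the algorithm responds to the initial profiles of Corollary~\ref{co:none}.

\begin{theorem}\label{th:gaps}
Let $z^0$ be a continuous profile from which no learning path on $I$ starts, and let $\tau>0$. On any sequence of grids with $N\to\infty$, run \eqref{eq:GA} with $\xi^t=0$ from the restriction of $z^0$ to the grid. Then there are $h>0$ and a subsequence along which, at some time before $\tau$, one side of the market
\begin{enumerate}
\item[(i)] puts probability at least $h$ on a subinterval of $I$ whose length tends to zero, or
\item[(ii)] uses no tick in a subinterval of $I$ of length $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose not. Up to time $\tau$, the linearly interpolated iterates are then equicontinuous on $I$, and the length of the longest subinterval of $I$ that a side does not use tends to zero.

Consider one step $x^+=\Pi(x+d)$ of the buyers, where $d=\eta r_Bg^B$. By Lemma~\ref{la:gridgrad}, $\|d\|_1=O(\eta)$. The projection is isotonic regression followed by truncation to $[0,1]$. We use two of its standard properties \citep[Chapter~1]{RWD88}. First, $\|x^+-x\|_1\le\|d\|_1$. Second, the entries of $x^+-x-d$ sum to zero over every maximal block of indices on which $x^+$ has a constant value in $(0,1)$.

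Let $\varphi\in C^1_c(I)$. A block of constant values corresponds to unused ticks, so each block that meets $\supp\varphi$ covers a price interval of length $o(1)$. Its value is not $0$ or $1$, since such blocks extend to an end of the grid. It follows that $\sum_j\varphi(p_j)(x_j^+-x_j-d_j)=o(\eta)$, uniformly over all steps. Equivalently,
\begin{equation}\label{eq:consistent}
\Delta\sum_j\varphi(p_j)(x_j^+-x_j)=\Delta\eta\,\Big(r_B\sum_j\varphi(p_j)g_j^B+o(1)\Big).
\end{equation}
The same holds for the sellers. The bracket is bounded and $\Delta\eta$ is the time step, so the iterates are also locally equicontinuous in time. A subsequence therefore converges locally uniformly on $[0,\tau/2]\times I$ to a continuous $z$ with initial value $z^0$.

At each time, $Q_j$ and $R_j$ converge locally uniformly to $\Psi(z)$ and $-k\pi_B(z)$. Since $Q_j$ is monotone in $j$,
\[
\sum_j\varphi(p_j)g_j^B\to\int\varphi\,\big(a\diff\Psi(z)-k\pi_B\diff p\big).
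\]
Moreover, $\mathrm d\Psi(z)=\Psi_x\diff x+\Psi_y\diff y$, because $z$ is continuous and of bounded variation in $p$. Summing \eqref{eq:consistent} over the steps and using dominated convergence yields \eqref{eq:weak}. Thus $z$ is a learning path, a contradiction.
\end{proof}

\subsection{Equilibria with trade}

Theorem~\ref{th:gaps} leaves open whether the algorithm returns to the equilibrium later. To study its limits, we need some facts about equilibria on the grid. Let $p_{j_-}$ be the lowest ask and $p_{j_+}$ the highest bid that is used. There is trade exactly if $j_-\le j_+$, and we then call $\{j_-,\dots,j_+\}$ the \emph{trading range}. A tick in this range is \emph{skipped} if at least one side does not use it.

\begin{lemma}\label{la:facts}
In an equilibrium with trade, a bid $p_j$ trades with positive probability exactly if $j\ge j_-$. Moreover, $a_{j_-}=0$, and $a_j\ge-\Delta$ on the trading range. Every used bid $p_j$ with $j>j_-$ satisfies
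\begin{equation}\label{eq:shade}
(a_j+\Delta)(Q_j-Q_{j-1})\ge k\Delta(1-x_{j-1})^{m-1}y_{j-1}(1-y_{j-1})^{n-1}>0 .
\end{equation}
The reflected statements hold for the sellers.
\end{lemma}

\begin{proof}
If a buyer trades, then her bid and the price are both at least $p_{j_-}$. Conversely, a bid trades with positive probability if it is at least $p_{j_-}$ and at least the lowest used bid. Values below $p_{j_-}$ would lose money in any trade, so they bid below $p_{j_-}$. This proves the first claim. Values above $p_{j_-}$ earn a positive amount by bidding $p_{j_-}$, so they bid at least $p_{j_-}$. Hence $a_{j_-}=0$ and $x_{j_-}<1$, and by reflection $y_{j_+}<1$.

A used bid $p_j$ is a best response of the value $v(x_j)$. Thus $g_j^B\ge0$, and Lemma~\ref{la:gridgrad} gives \eqref{eq:shade}. In particular, $a_j>-\Delta$. An unused tick of the trading range has the same $x_j$ as the next used tick above it, and hence a larger margin.
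\end{proof}

The next lemma shows that coordination is present at a positive fraction of the ticks. Its first step is the usual outbidding argument against mass points \citep{RSW94,JS05}.

\begin{lemma}\label{la:spread}
Consider a sequence of equilibria with trade, with $N\to\infty$ and $o(N)$ skipped ticks. Along a subsequence, there is $\eps>0$ such that $\kappa_j\ge\eps$ for at least $\eps N$ ticks of the trading range.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $p_{j_\pm}\to p_\pm$, and along which the distributions of bids and asks, restricted to the trading range, converge weakly to measures $\nu_B$ and $\nu_S$. By Lemma~\ref{la:facts}, their masses are $1-F(p_-)$ and $G(p_+)$.

We first show that these measures have no atoms. Suppose that buyers put probability at least $3\delta>0$ on windows of the trading range that shrink to a price $p^\circ$. Let $\hat x$ be the probability of a bid above the window, and let $\hat y>0$ be the value of $y$ at its top tick. Lemma~\ref{la:facts} gives $v(\hat x+3\delta)\ge p^\circ-o(1)$ and $\hat y\le G(p^\circ)+o(1)$. Hence $p^\circ<1$, and $\hat y$ stays away from one. The value $v(\hat x+2\delta)$ exceeds $p^\circ$ by a positive constant, and it has a best response in the window. By \eqref{eq:Q}, this bid trades with probability at most
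\[
\int_0^1\Psi(\hat x+2\delta\theta,\hat y)\diff\theta\le n\hat y .
\]
The first tick above the window trades with probability at least $\Psi(\hat x,\hat y)$. By \eqref{eq:lower}, this exceeds the integral by at least a positive constant times $\hat y$. The higher bid raises the price of existing trades by only $o(1)$, at an expected cost of $o(\hat y)$. It is therefore profitable, a contradiction. The same argument applies to the sellers.

At least one of the two masses is positive. Since there are no atoms, $p_-<p_+$, and so both masses are positive. Let $p'=\min\supp\nu_S$, which is less than $p_+$, and let $p''=\max\supp\nu_B$. If $p''\le p'$, then the probability of trade tends to zero, and so does a buyer's ex-ante utility. However, a bid near a fixed price in $(p',p_+)$ would then trade with probability bounded away from zero. This would give all values near one a utility bounded away from zero. Hence $p'<p''$.

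On a compact subinterval of $(p',p'')$, the numbers $x_j$ and $y_j$ stay away from zero. They stay away from one because $a_j,b_j\ge-\Delta$. Since $\sum_j(Q_j-Q_{j-1})\le1$, inequality \eqref{eq:shade} shows that at most $C(s+\Delta)N$ used bids in this subinterval have $a_j\le s$. The same holds for asks and $b_j$. For a small fixed $s$, a positive fraction of all ticks therefore has $a_j,b_j>s$. At these ticks, $\kappa_j$ is bounded from below by \eqref{eq:lower}.
\end{proof}

\subsection{Instability}

Fix an equilibrium with trade. Its \emph{inner variables} are $x_j$ for $j_-<j\le j_+$ and $y_j$ for $j_-\le j<j_+$. Let $M$ be the Jacobian of the inner components of $\Gamma$ with respect to the inner variables. Let $T$ be the subspace of inner directions that leave unused ticks unused. It is defined by $x_j=x_{j+1}$ for each unused bid and $y_j=y_{j-1}$ for each unused ask with $j_-<j<j_+$. With the orthogonal projection $P_T$ onto $T$, the linearization of the projected dynamics is
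\[
J=P_TM|_T .
\]
The equilibrium is \emph{non-degenerate} if every quote that trades with positive probability and is a best response of some type is used. This is strict complementarity for the quotes that can trade.

\begin{theorem}\label{th:grid}
There is $\rho>0$, depending only on $m,n,k,F,G,r_B,r_S$, such that the following holds for all $N\ge1/\rho$.
\begin{enumerate}
\item[(i)] At every equilibrium with trade and with fewer than $\rho N$ skipped ticks, $J$ has an eigenvalue with real part at least $\rho$.
\item[(ii)] Let $\eta_t\to0$. Let the $\xi^t$ be independent, with Lebesgue densities, and bounded by a deterministic null sequence. From any initial profile, the probability that \eqref{eq:GA} converges to a non-degenerate equilibrium with trade and with fewer than $\rho N$ skipped ticks is zero.
\end{enumerate}
\end{theorem}

The proof of (i) relies on a lemma that prevents the instabilities at different prices from cancelling each other. Let $\HH$ be the open upper half-plane. For parameters $\alpha,\gamma,\kappa\ge0$, put $\sigma=(\alpha+\gamma)/2$ and
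\[
D(\lambda,w)=\Big(\lambda+\alpha\frac{w-w^{-1}}2\Big)\Big(\lambda-\gamma\frac{w-w^{-1}}2\Big)-\kappa\,(2-w-w^{-1}).
\]
All logarithms are principal values.

\begin{lemma}\label{la:pick}
There is a holomorphic function $\Phi:\HH\to\HH$, jointly continuous in its argument and the parameters, with two properties.
\begin{enumerate}
\item[(a)] If $\lambda$ lies in the open first quadrant and $|\lambda|$ is large, uniformly for bounded parameters, then
\[
\frac1{2\pi}\int_0^{2\pi}\log\frac{D(\lambda,e^{i\theta})}{\lambda^2}\diff\theta=\log\Phi(\lambda^2)-2\log\lambda .
\]
\item[(b)] If $\kappa>0$ and $0<t<\kappa^2/(\kappa+\sigma^2)$, then $\liminf_{\zeta\to t}\arg\Phi(\zeta)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=(\gamma-\alpha)/2$ and $\vartheta=\alpha\gamma/4$, so that $\sigma^2=4\vartheta+\delta^2$. Consider the rational function
\[
\mathcal R(W)=\frac{(W+\kappa)^2(W+4\vartheta)}{W(W+\sigma^2)}=W+c_0+\frac{c_1}W+\frac{c_2}{W+\sigma^2}.
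\]
Here $c_0$ is real, $c_1=4\vartheta\kappa^2/\sigma^2$, and $c_2=\delta^2(\kappa-\sigma^2)^2/\sigma^2$. If $\sigma=0$, take $c_1=\kappa^2$ and $c_2=0$. In all cases $c_1,c_2\ge0$, which allows us to invert $\mathcal R$ as in \citet{B97}. We have
\[
\Im\mathcal R(W)=\Im W\,\Big(1-\frac{c_1}{|W|^2}-\frac{c_2}{|W+\sigma^2|^2}\Big).
\]
Let $\zeta\in\HH$. The bracket is positive at every solution $W\in\HH$ of $\mathcal R(W)=\zeta$. For two such solutions $W$ and $W'$, possibly equal, the Cauchy--Schwarz inequality shows that the difference quotient
\[
1-\frac{c_1}{WW'}-\frac{c_2}{(W+\sigma^2)(W'+\sigma^2)}
\]
is not zero. So there is at most one solution in $\HH$, and it is simple. For large $|\zeta|$ there is one, with $W=\zeta+O(1)$. Solutions cannot cross the real axis while $\zeta$ moves in $\HH$, so there is exactly one solution $W(\zeta)\in\HH$ for every $\zeta\in\HH$. It is a simple root of the monic cubic $(W+\kappa)^2(W+4\vartheta)-\zeta W(W+\sigma^2)$. Hence it is holomorphic in $\zeta$ and jointly continuous.

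Define $\Phi(\zeta)$ as the unique solution of
\[
\Phi+\vartheta^2/\Phi=W(\zeta)+2\vartheta,\qquad|\Phi|>\vartheta .
\]
It has the same regularity as $W$. It lies in $\HH$, since $\Im W=(1-\vartheta^2/|\Phi|^2)\Im\Phi$.

To prove (a), let $\zeta=\lambda^2$ and define $U$ and $V$ by
\[
U+V=\frac{2\kappa\Phi}{\Phi-\vartheta},\qquad V-U=\frac{2\delta\lambda\Phi}{\Phi+\vartheta}.
\]
We claim that
\begin{equation}\label{eq:factor}
D(\lambda,w)=\Phi\,\Big(1+\frac{Uw-\vartheta w^2}\Phi\Big)\Big(1+\frac{Vw^{-1}-\vartheta w^{-2}}\Phi\Big).
\end{equation}
On both sides, $w^{\pm2}$ has the coefficient $-\vartheta$ and $w^{\pm1}$ has the coefficient $\kappa\mp\delta\lambda$. We have $(\Phi-\vartheta)^2/\Phi=W$ and $(\Phi+\vartheta)^2/\Phi=W+4\vartheta$. The constant terms therefore agree exactly if
\[
\lambda^2+2\vartheta-2\kappa=W+2\vartheta+\frac{\kappa^2}W-\frac{\delta^2\lambda^2}{W+4\vartheta},
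\]
and this is the equation $\mathcal R(W)=\lambda^2$. For large $|\lambda|$, we have $\Phi=\lambda^2+O(1)$ and $U,V=O(|\lambda|)$. The logarithms of the two brackets in \eqref{eq:factor} are then power series in $w$ and in $w^{-1}$ without constant term. Their means over the unit circle vanish, which proves (a).

To prove (b), suppose that $\arg\Phi(\zeta)\to0$ along a sequence $\zeta\to t$. Both $W$ and $\Phi$ stay bounded. Along a subsequence, $\Phi$ tends to a real number that is at least $\vartheta$. Then $W$ tends to some $W_0\ge0$ with $\mathcal R(W_0)=t$. But for $W>0$ we have
\[
\mathcal R(W)\ge\frac{(W+\kappa)^2}{W+\sigma^2}\ge\frac{\kappa^2}{\kappa+\sigma^2}>t ,
\]
and this bound extends to $W=0$ by continuity. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:grid}]
Part (ii) follows from part (i) and Lemma~\ref{la:avoid} in the appendix. Suppose that (i) fails for every $\rho$. Then there is a sequence of equilibria with trade, with $N\to\infty$ and $o(N)$ skipped ticks, along which all eigenvalues of $J$ have real part at most $o(1)$. We pass to the subsequence of Lemma~\ref{la:spread}.

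\emph{Step 1: the Jacobian.}
Differentiate $g^B$ and $g^S$, using \eqref{eq:Q}. Up to an error term, $M$ maps a direction $(\dot x,\dot y)$ to the vector with the components
\[
-\alpha_j\frac{\dot x_{j+1}-\dot x_{j-1}}2+r_Ba_j\Psi_y(z_j)(\dot y_j-\dot y_{j-1}),\qquad
\gamma_j\frac{\dot y_{j+1}-\dot y_{j-1}}2+r_Sb_j\Theta_x(z_j)(\dot x_j-\dot x_{j+1}).
\]
The error is a band matrix whose entries in the rows with index $j$ are $O(\Delta+|z_{j+2}-z_{j-2}|)$. Since $x$ and $y$ are monotone, the absolute values of all its entries sum to $O(1)$. For the same reason, the displayed coefficients have total variation $O(1)$ in $j$. If we freeze them at $j$, they act on sequences proportional to $(w^l)_l$ by a $2\times2$ matrix $H_j(w)$. Its characteristic polynomial is $D(\lambda,w)$ with the parameters $\alpha_j,\gamma_j,\kappa_j$.

\emph{Step 2: the traces.}
Fix an integer $q\ge1$. The norm of $M$ is bounded and $T$ has codimension $o(N)$, so $\tr J^q=\tr M^q+o(N)$. The diagonal entries of $M^q$ with index $j$ involve only rows at a bounded distance from $j$. By Step 1, freezing the coefficients in these rows changes the trace by $O(1)$ in total. The ends of the trading range contribute another $O(1)$. Thus
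\begin{equation}\label{eq:trace}
\tr J^q=\sum_{j=j_-}^{j_+}\frac1{2\pi}\int_0^{2\pi}\tr H_j(e^{i\theta})^q\diff\theta+o(N).
\end{equation}

Give mass $1/N$ to each eigenvalue of $J$, counted with multiplicity, and to each triple $(\alpha_j,\gamma_j,\kappa_j)$ of the trading range. Along a further subsequence, these two measures converge weakly to compactly supported measures $\mathfrak n$ and $\mathfrak m$. The measure $\mathfrak n$ is invariant under complex conjugation and is supported in the closed left half-plane. By Lemmas~\ref{la:facts} and~\ref{la:spread}, the measure $\mathfrak m$ is supported in $[0,\infty)^3$ and satisfies $\mathfrak m(\kappa>0)>0$.

\emph{Step 3: analytic continuation.}
Divide \eqref{eq:trace} by $N$ and pass to the limit. Then multiply by $-\lambda^{-q}/q$ and sum over $q$. For large $\lambda$ in the open first quadrant, Lemma~\ref{la:pick}(a) gives
\begin{equation}\label{eq:potential}
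\int\log\Big(1-\frac\omega\lambda\Big)\diff\mathfrak n(\omega)=\int\big(\log\Phi(\lambda^2)-2\log\lambda\big)\diff\mathfrak m .
\end{equation}
The left-hand side is holomorphic for $\Re\lambda>0$ and real for $\lambda>0$. The right-hand side is holomorphic in the open first quadrant. Hence \eqref{eq:potential} holds in the whole quadrant.

Let $\lambda$ tend to some $\lambda_0>0$ and take imaginary parts. We obtain $\int\arg\Phi(\lambda^2)\diff\mathfrak m\to0$. The integrand is positive, so Fatou's lemma and Lemma~\ref{la:pick}(b) give
\[
\mathfrak m\big(\kappa>0,\ \kappa^2/(\kappa+\sigma^2)>\lambda_0^2\big)=0 .
\]
Since $\lambda_0>0$ is arbitrary, $\mathfrak m(\kappa>0)=0$. This contradicts Step 2.
\end{proof}

We now return to the equilibria of the continuous game. We compare distributions of quotes in total variation, which is the counterpart of the $W^{1,1}$ norm used by \citet{BLOPW23}.

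\begin{corollary}\label{co:TV}
Let $z^*$ be a regular equilibrium in which $p_-$ is the only best response of the cost $0$ and $p_+$ is the only best response of the value $1$. There is $\eps>0$ such that the following holds for $N\ge1/\eps$ under the assumptions of Theorem~\ref{th:grid}(ii). With probability one, \eqref{eq:GA} does not converge to a non-degenerate equilibrium within total variation distance $\eps$ of the restriction of $z^*$ to the grid.
\end{corollary}

\begin{proof}
Take any sequence of equilibria with $N\to\infty$ whose distance from the restriction of $z^*$ tends to zero. They eventually have trade. By Lemma~\ref{la:gridgrad}, their interim utilities converge uniformly to \eqref{eq:interim} and its reflection. The assumption on best responses then gives $p_{j_\pm}\to p_\pm$. Both distributions of $z^*$ have positive continuous densities on $(p_-,p_+)$, so only $o(N)$ ticks are skipped. Hence, for small $\eps$, Theorem~\ref{th:grid} covers all equilibria in the statement.
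\end{proof}

\begin{remark}
Independent learners do not avoid these effects. Suppose that each trader updates her own strategy at the rate of her side. Without noise, a symmetric profile stays symmetric, so Theorem~\ref{th:gaps} applies. At a symmetric equilibrium, the linearization acts as $J$ on the invariant subspace of symmetric directions. The proof of Lemma~\ref{la:avoid} carries over with one block of variables per trader, so Theorem~\ref{th:grid} also holds for the symmetric limits of independent learners.
\end{remark}

\section{A Numerical Example}

The elliptic interval need not be small. Take two buyers, two sellers, uniform priors, and $r_B=r_S=1$. Suppose that all types that can trade shade their quotes by the same amount $s\in(0,1/2)$. On $(s,1-s)$ we then have $x=1-p-s$ and $y=p-s$, and
\[
\alpha=2s\,y(1-y),\qquad\gamma=2s\,x(1-x),\qquad\sqrt\kappa=2s\big((1-x)(1-y)+xy\big).
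\]
Condition \eqref{eq:disc} is equivalent to $\alpha+\gamma<2\sqrt\kappa$. Here it reduces to
\[
(1-x-y)(2-x-y)+2xy>0 ,
\]
which holds at every price in $(s,1-s)$.

For $s=0.1$ and $p=1/2$, the eigenvalues of $A$ are approximately $\pm0.092\,i$. With frozen coefficients, a ripple of wavelength $L$ thus grows at a rate of about $0.58/L$. On a grid, the matrix $H_j(-1)$ has the eigenvalues $\pm2\sqrt\kappa=\pm0.208$. The growing mode moves both sides of the market toward every second tick.

\section{Conclusions}

Monotonicity and the Minty condition fail in the first-price auction and in the double auction alike, so they do not tell the two markets apart. The type of the gradient flow does. In a two-sided market with competition on both sides, the two transport effects balance at some price, and coordination between buyers and sellers dominates there. Small smooth perturbations of a differentiable equilibrium then admit no continuous learning path. On a fine grid, a non-degenerate symmetric equilibrium with trade can be learned only if it skips a fixed fraction of the prices. Neither a larger market nor a different ratio of learning rates removes the effect.

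Several questions remain open. We do not know whether gradient ascent keeps oscillating or settles at an equilibrium with skipped prices. The skipped ticks in Theorem~\ref{th:grid} might be finely interleaved, so Corollary~\ref{co:TV} does not exclude approximation in a weaker sense than total variation. Our constants depend on the market size, and the results do not contradict the asymptotic efficiency of large double auctions. Finally, we have not treated methods that couple distant prices, such as neural networks. Proposition~\ref{pr:linear} suggests that a convergent run of such a method should be checked at a higher resolution.

\begin{thebibliography}{99}\small
\bibitem[Bers and Nirenberg(1955)]{BN55} Bers L, Nirenberg L (1955) On a representation theorem for linear elliptic systems with discontinuous coefficients and its applications. \emph{Convegno Internazionale sulle Equazioni Lineari alle Derivate Parziali, Trieste 1954}, 111--140.
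\bibitem[Biane(1997)]{B97} Biane P (1997) On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46:705--718.
\bibitem[Bichler et~al.(2021)]{BFHKS21} Bichler M, Fichtl M, Heidekr\"uger S, Kohring N, Sutterer P (2021) Learning equilibria in symmetric auction games using artificial neural networks. \emph{Nature Machine Intelligence} 3:687--695.
\bibitem[Bichler et~al.(2026)]{BHH26} Bichler M, Hierhager P, H\"ohener JS (2026) Global last-iterate convergence of symmetric gradient play in M\"obius pricing games. arXiv:2611.28897.
\bibitem[Bichler et~al.(2023a)]{BKOP23} Bichler M, Kohring N, Oberlechner M, Pieroth FR (2023a) Learning equilibrium in bilateral bargaining games. \emph{European J. Oper. Res.} 311:660--678.
\bibitem[Bichler et~al.(2023b)]{BLOPW23} Bichler M, Lunowa SB, Oberlechner M, Pieroth FR, Wohlmuth B (2023b) On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398.
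\bibitem[Bojarski(1957)]{B57} Bojarski BV (1957) Generalized solutions of a system of differential equations of first order and of elliptic type with discontinuous coefficients. \emph{Mat. Sb.} 43(85):451--503.
\bibitem[B\"urgermeister et~al.(2026)]{BDBAPS26} B\"urgermeister J, Durmann J, Bichler M, Ahunbay M\c{S}, Pradelski B, Scarsini M (2026) Simultaneous gradient learning in first-price auctions. arXiv:2610.38487.
\bibitem[Chatterjee and Samuelson(1983)]{CS83} Chatterjee K, Samuelson W (1983) Bargaining under incomplete information. \emph{Oper. Res.} 31:835--851.
\bibitem[Cripps and Swinkels(2006)]{CS06} Cripps MW, Swinkels JM (2006) Efficiency of large double auctions. \emph{Econometrica} 74:47--92.
\bibitem[Dawid(1999)]{D99} Dawid H (1999) On the convergence of genetic learning in a double auction market. \emph{J. Econom. Dynam. Control} 23:1545--1567.
\bibitem[Heymann(2026)]{H26} Heymann B (2026) On the role of tie-breaking rules in the convergence of fictitious play for symmetric first-price auctions. arXiv:2609.18848.
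\bibitem[Jackson and Swinkels(2005)]{JS05} Jackson MO, Swinkels JM (2005) Existence of equilibrium in single and double private value auctions. \emph{Econometrica} 73:93--139.
\bibitem[Kac et~al.(1953)]{KMS53} Kac M, Murdock WL, Szeg\H{o} G (1953) On the eigenvalues of certain Hermitian forms. \emph{J. Rational Mech. Anal.} 2:767--800.
\bibitem[Kumar et~al.(2024)]{KSS24} Kumar R, Schneider J, Sivan B (2024) Strategically-robust learning algorithms for bidding in first-price auctions. \emph{Proc. 25th ACM Conference on Economics and Computation}. arXiv:2402.07363.
\bibitem[Lax(1957)]{L57} Lax PD (1957) Asymptotic solutions of oscillatory initial value problems. \emph{Duke Math. J.} 24:627--646.
\bibitem[Leininger et~al.(1989)]{LLR89} Leininger W, Linhart PB, Radner R (1989) Equilibria of the sealed-bid mechanism for bargaining with incomplete information. \emph{J. Econom. Theory} 48:63--106.
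\bibitem[M\'etivier(2005)]{M05} M\'etivier G (2005) Remarks on the well-posedness of the nonlinear Cauchy problem. \emph{Contemp. Math.} 368:337--356.
\bibitem[Mizohata(1961)]{M61} Mizohata S (1961) Some remarks on the Cauchy problem. \emph{J. Math. Kyoto Univ.} 1:109--127.
\bibitem[Pemantle(1990)]{P90} Pemantle R (1990) Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18:698--712.
\bibitem[Robertson et~al.(1988)]{RWD88} Robertson T, Wright FT, Dykstra RL (1988) \emph{Order Restricted Statistical Inference} (Wiley).
\bibitem[Rustichini et~al.(1994)]{RSW94} Rustichini A, Satterthwaite MA, Williams SR (1994) Convergence to efficiency in a simple market with incomplete information. \emph{Econometrica} 62:1041--1063.
\bibitem[Saran and Serrano(2007)]{SS07} Saran R, Serrano R (2007) The evolution of bidding behavior in private-values auctions and double auctions. Working paper, Brown University.
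\bibitem[Satterthwaite and Williams(1989)]{SW89} Satterthwaite MA, Williams SR (1989) The rate of convergence to efficiency in the buyer's bid double auction as the market becomes large. \emph{Rev. Econom. Stud.} 56:477--498.
\bibitem[Trefethen and Embree(2005)]{TE05} Trefethen LN, Embree M (2005) \emph{Spectra and Pseudospectra} (Princeton University Press).
\bibitem[Wilson(1985)]{W85} Wilson R (1985) Incentive efficiency of double auctions. \emph{Econometrica} 53:1101--1115.
\end{thebibliography}

\appendix
\section{Avoidance of unstable equilibria}

It is well known that noise prevents convergence to linearly unstable points \citep{P90}. Our equilibria may lie on the boundary of $Z$ and need not be isolated, so we give a direct proof.

\begin{lemma}\label{la:avoid}
Let the step sizes and perturbations be as in Theorem~\ref{th:grid}(ii). With probability one, \eqref{eq:GA} does not converge to a non-degenerate equilibrium with trade at which $J$ has an eigenvalue with positive real part.
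\end{lemma}

\begin{proof}
We show that each such equilibrium $z^*$ has a neighborhood $\mathcal U$ in which the iterates eventually remain with probability zero. This suffices, because countably many of these neighborhoods cover all such equilibria.

\emph{Step 1: the iterates enter a face.}
Let $\mathcal F$ be the face of $Z$ on which $\langle\Gamma(z^*),\cdot\rangle$ is maximal. It contains $z^*$. This linear function gives the bid $p_j$ the weight $r_B\sum_{i\le j}g_i^B$. The weight is zero for $j<j_-$. Some of these bids are used, so the maximal weight is zero and all used bids attain it. For an unused bid with $j\ge j_-$, the weight is $r_B$ times the gain of the value $v(x_j)$ from moving to $p_j$ from the next used bid below it. This gain is negative by non-degeneracy. Hence $\mathcal F$ consists of the profiles that put no mass on the quotes that are unused at $z^*$ and would trade there with positive probability.

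Let $\bar z$ be the point of $\mathcal F$ nearest to $z$, and put $d(z)=\|z-\bar z\|$. Since $Z$ is a polytope, there is $s>0$ with $\langle\Gamma(z^*),\bar z-z\rangle\ge2s\,d(z)$ on $Z$. Suppose that $z^+=\Pi(z+\eta g)$ with $\|g-\Gamma(z^*)\|\le s$. The variational inequalities of the projections onto $Z$ and onto $\mathcal F$ give
\[
\eta s\,d(z^+)\le\eta\langle g,\bar z^+-z^+\rangle\le\langle z-z^+,z^+-\bar z^+\rangle\le\big(d(z)-d(z^+)\big)\,d(z^+).
\]
Thus $d(z^+)\le\max\{0,d(z)-\eta s\}$. A run that remains in a small neighborhood $\mathcal U$ therefore eventually remains in $\mathcal U\cap\mathcal F$.

\emph{Step 2: nearby runs separate.}
Let $u$ be the vector of inner variables, and let $w$ consist of $x_j$ for $j\le j_-$ and $y_j$ for $j\ge j_+$. All other variables vanish on $\mathcal F$. The bid $p_{j_-}$ is a best response of the value $p_{j_-}$, so it is used. The same holds for the ask $p_{j_+}$. The constraints that link $u$ and $w$ are therefore slack. Near $z^*$, the face $\mathcal F$ is the product of $T$ and a polyhedron in $w$.

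On $\mathcal F$, the only nonzero $w$-components of $\Gamma$ are $r_Ba_{j_-}Q_{j_-}$ and $r_Sb_{j_+}Q^S_{j_+}$. Both margins vanish at $z^*$. The derivative of each of these components at $z^*$ therefore involves only its own variable, with a negative coefficient.

Choose $\lambda_0>0$ below the largest real part of an eigenvalue of $J$ and different from all these real parts. By solving the Lyapunov equation on the stable and unstable subspaces of $J-\lambda_0$, we obtain a symmetric bilinear form $\mathcal Q$ on $T$ and a vector $e\in T$ with
\[
2\mathcal Q(Ju,u)\ge2\lambda_0\mathcal Q(u,u)+\|u\|^2\quad\text{for all }u\in T,\qquad\mathcal Q(e,e)>0 .
\]
Consider two runs in $\mathcal U\cap\mathcal F$ that receive the same perturbation in some step. Write $\dot z=(\dot u,\dot w)$ for their difference before the step and $\dot z^+$ for their difference after it. Projections are nonexpansive, so
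\begin{align*}
\mathcal Q(\dot u^+,\dot u^+)&\ge(1+2\lambda_0\eta)\,\mathcal Q(\dot u,\dot u)+\eta\big(\|\dot u\|^2-C\|\dot u\|\|\dot w\|-\eps\|\dot z\|^2\big),\\
\|\dot w^+\|^2&\le\|\dot w\|^2+\eta\eps\|\dot z\|^2 .
\end{align*}
Here $C$ is fixed, and $\eps$ tends to zero as $\mathcal U$ shrinks and $\eta\to0$. Put $\mathcal V(\dot z)=\mathcal Q(\dot u,\dot u)-K\|\dot w\|^2$. Choose first $K$ large and then $\eps$ small. For all sufficiently late steps, we obtain
\begin{equation}\label{eq:cone}
\mathcal V(\dot z^+)\ge(1+2\lambda_0\eta)\,\mathcal V(\dot z).
\end{equation}

\emph{Step 3: the probability is zero.}
For large $t$, let $\mathcal E_t$ be the event that all iterates from step $t$ on lie in $\mathcal U\cap\mathcal F$. Fix all perturbations except $\xi^t$. Suppose that two values of $\xi^t$ differ by a nonzero multiple of $e$ and that both lead to $\mathcal E_t$. The difference of the two runs then has $\mathcal V>0$ at step $t+1$. By \eqref{eq:cone} and $\sum_s\eta_s=\infty$, it is unbounded, which is impossible in $Z$.

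The values of $\xi^t$ that lead to $\mathcal E_t$ thus meet each line parallel to $e$ at most once, and they form a Lebesgue null set. By independence and Fubini's theorem, $\PP(\mathcal E_t)=0$. Together with Step 1, this proves the claim.
\end{proof}

\end{document}
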